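# INTERIOR DIRECT SEARCH: THE $1-1/e$ GUARANTEE ON EVERY POLYTOPE FROM $\widetilde O(n^{5/4})$ MULTILINEAR VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that direct search can maximize a monotone submodular objective over an arbitrary polytope more cheaply than repeated gradient estimation can. The objective is the multilinear extension of a monotone submodular function on $n$ elements, and it is accessed through values. Over any compact convex set, our method attains the factor $1-1/e-\epsilon$ from $\widetilde O(n\epsilon^{-1/4})$ values, and the factor $1-1/e$ itself from $\widetilde O(n^{5/4})$ values. Methods that form a full gradient at each step need $\Omega(n\epsilon^{-1/3})$. For coverage functions and sums of matroid rank functions, $\widetilde O(n)$ values give the factor $1-1/e$, which is optimal up to logarithms. The hidden factors are powers of $\log n$. They do not involve smoothness constants, the number of constraints, degeneracy, or conditioning. Each iteration polls $O(\log n)$ directions, drawn from the covariance of a log-concave measure on the feasible set.

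## 1 INTRODUCTION

Continuous greedy attains the factor $1-1/e$ for monotone DR-submodular maximization by following the gradient (Calinescu et al., 2011). Zeroth-order methods usually imitate it by estimating that gradient from values (Chen et al., 2020). Anonymous (2027) observed that a gradient may carry more information than one good move requires, and asked whether the constraint geometry could supply the directions. Their state-aware direct search (SDS) polls generators of a tangent cone. It reverts to gradient estimation in degenerate states, and it uses $O(r\epsilon^{-3})$ exact values in dimension $r$, with constants that depend on the polytope. This leaves open whether polling saves anything on a general polytope.

Savings are known for the simplest constraints. Stochastic greedy needs $O(n\log(1/\epsilon))$ values under a cardinality constraint (Mirzasoleiman et al., 2015). Poisson-process algorithms need a nearly linear number of multilinear values for partition matroids, and $O(nk\log(1/\epsilon))$ for a matroid of rank $k$ (Ganz Rozenman et al., 2026; Kulik et al., 2026). These algorithms insert or exchange single elements, and a general polytope admits no such moves. Direct search on general polytopes polls cone generators or vertices (Gratton et al., 2019; Li et al., 2026), of which there can be exponentially many.

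We obtain savings on every convex set with *interior direct search* (IDS). Table 1 compares the bounds.

**Table 1:** Value-oracle complexity of monotone maximization.

| Objective | Constraint | Reference | Approx. factor | Values |
|---|---|---|---|---|
| Smooth DR-submodular | Polytope | Anonymous (2027) | $1-1/e$, additive $\epsilon$ | $O(r\epsilon^{-3})$ |
| Multilinear | Rank-$k$ matroid | Poisson process (2026) | $1-1/e-\epsilon$ | $O(nk\log\frac1\epsilon)$ |
| Multilinear | Partition matroid | Poisson process (2026) | $1-1/e-\epsilon$ | $n\,\mathrm{polylog}\frac1\epsilon$ |
| Multilinear or quadratic | Any convex set | This paper | $1-1/e-\epsilon$ | $\widetilde O(n\epsilon^{-1/4})$ |
| Multilinear or quadratic | Any convex set | This paper | $1-1/e$ | $\widetilde O(n^{5/4})$ |
| Poisson-concave | Any convex set | This paper | $1-1/e$ | $\widetilde\Theta(n)$ |

**Contribution.**

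- We give a direct search that treats all polytopes alike and never estimates a gradient. Its bounds contain no cosine measure or Hoffman constant.
- The whole run costs as much as $\widetilde O(\epsilon^{-1/4})$ gradients. The adaptivity lower bound of Li et al. (2020) forces gradient methods to use $\Omega(\epsilon^{-1/3})$.
- For Poisson-concave objectives, we determine the value-oracle complexity of the factor $1-1/e$ up to logarithms.

Several ingredients are borrowed. Exploration in the local ellipsoid of a barrier comes from Abernethy et al. (2008), and our geometry is a weighted form of the entropic barrier of Bubeck & Eldan (2019). Revising a point while its scale grows is the idea of the Poisson process. Revising only a small share of it follows accelerated coordinate descent (Fercoq & Richtárik, 2015). The room between $x$ and $1-e^{-x}$ was used by Calinescu et al. (2011) and Feldman et al. (2011) to improve approximation factors. The new step is to show that this room pays for the curvature incurred by random polling.

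**Organization.** Section 2 gives the setting and two certificates. Section 3 presents IDS and its iteration bound. Section 4 gives the value-oracle bounds, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 PRELIMINARY

**Problem setting.** Let $\varphi:2^{[n]}\to\mathbb R_+$ be monotone and submodular, with $\varphi(\emptyset)=0$. Its multilinear extension $f(u)$ is the expected value of a random set that contains each $i$ independently with probability $u_i$. Given a nonempty compact convex set $\mathcal P\subseteq[0,1]^n$, fix $y\in\mathcal P$ with $f(y)=\mathrm{OPT}=\max_{\mathcal P}f$. We may assume $r=\dim\mathcal P\ge1$.

Let $m_i=\max_{u\in\mathcal P}u_i$. Delete the coordinates with $m_i=0$, and replace $f(u)$ by $f(m\circ u)$, where $\circ$ is the coordinatewise product. This preserves the class of objectives, so we assume $m_i=1$. With $\varphi_{\max}=\max_i\varphi(\{i\})>0$, we then have
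$$\varphi_{\max}\le\mathrm{OPT}\le n\varphi_{\max}.\tag{1}$$

**Value oracle model.** A query returns $f$ at any point of the cube. Only queries are counted. In particular, moments of explicitly given measures on $\mathcal P$ are treated as known.

**Poisson objective.** For $x\ge0$, let $F(x)=f(\mathbf 1-e^{-x})$ and $g=\nabla F$. Let $N_x$ have independent Poisson coordinates with means $x_i$, and let $X_i(N_x)$ be the marginal value of adding $i$ to its support. Then
$$F(x)=\mathbb E\varphi(\operatorname{supp}N_x),\qquad g_i(x)=\mathbb EX_i(N_x).$$
Both $X_i$ and $g_i$ are nonincreasing and take values in $[0,\varphi_{\max}]$.

We call $\varphi$ *Poisson-concave* if $F$ is concave. This holds for nonnegative sums of matroid rank functions (Dughmi et al., 2011), and hence for weighted coverage functions.

**Approximation certificates.** Submodularity and monotonicity give
$$F(x)+\langle g(x),y\rangle\ge\mathrm{OPT}\qquad(x\ge0).\tag{2}$$
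Since $u+u^2/2\le-\log(1-u)$ coordinatewise,
$$x\le u+u^2/2\quad\Longrightarrow\quad f(u)\ge F(x).\tag{3}$$

**Constants.** The letters $c,C$ denote positive universal constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Put $\lambda=\lceil C_0\log(2n)\rceil$. We choose $C_0$ last. It is large enough that $\lambda$ exceeds every universal constant needed, and that $\log_2$ of each fixed power of $n\lambda$ appearing below is at most $\lambda/1000$.

## 3 INTERIOR DIRECT SEARCH AND ITERATION COMPLEXITY

### 3.1 Why Poll from the Interior?

A better choice of cone generators cannot remove the degenerate branch of SDS. Consider
$$\mathcal P=\{u\in[0,1]^{2k+1}:u_i^++u_i^-=1-u_0,\ i\le k\},\qquad f(u)=0.6u_0+\frac1k\sum_iu_i^{\sigma_i},$$
with uniformly random signs $\sigma_i$. The vertex $u_0=1$ has value $0.6<(1-1/e)\mathrm{OPT}$. By Hoeffding's inequality, a fixed feasible direction at this vertex is an ascent direction with probability at most $e^{-k/50}$. A polling set built there from the geometry alone must therefore be exponentially large.

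IDS polls around the mean of a measure on $\mathcal P$. The run is divided into stages. A stage starts at a time $T$, with a positive vector $\xi\in T\mathcal P$. Put $L=\lambda^3$ and
$$a_i=\frac{T}{L\xi_i},\qquad \mathcal Q=\{u\in\mathcal P:\langle a,u\rangle\le n\},\qquad\psi(u)=\sum_ia_iu_i\log(a_iu_i).$$
The point $\xi/T$ satisfies the added constraint strictly, so $\dim\mathcal Q=r$. Let $E$ be the direction space of $\mathcal P$.

**Definition 3.1 (Polling geometry).** For $\theta\in E$, let $\nu_\theta$ be the probability measure on $\mathcal Q$ with density proportional to
$$e^{\langle\theta,u\rangle-\psi(u)}\prod_iu_i.$$
Let $v=v(\theta)$ and $\Sigma=\Sigma(\theta)$ be its mean and covariance. Inverses of $\Sigma$ are taken on $E$. A *polling direction* is $\Sigma^{1/2}\omega$, where $\omega$ is the projection of a standard Gaussian $G\in E$ onto the ball of radius $\sqrt r$.

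The term $\psi$ limits the size of the directions. The product $\prod_i u_i$ will ensure that $y$ lies in the set $\mathcal Q$ of the next stage.

### 3.2 Algorithm and Iteration Complexity

The algorithm takes a target $V$, an accuracy $\epsilon$, and a share $\kappa\in(0,1]$. Set
$$K=n\lambda^9,\qquad K'=n\lambda^{11},\qquad\ell^2=\frac{\kappa}{n\lambda^{18}},\qquad N=\frac{n\lambda^{13}}{\kappa}.$$
At time $t$, its solution consists of a committed part $z\in(t-h)\mathcal P$ and a revisable part $hv$. It evaluates $F$ at a slightly larger vector $x$. Two operations leave $v$ unchanged:

- **Advance$(s)$:** $t\leftarrow t+s$, $\ h\leftarrow h+s$, $\ x\leftarrow x+sv$.
- **Commit$(\delta)$:** $z\leftarrow z+\delta v$, $\ h\leftarrow h-\delta$, $\ x\leftarrow x+\delta\,\xi\circ v$.

The increase of $x$ in a commit spends the room allowed by (3). We state the algorithm with scalar directional derivatives, and replace them by value differences in Section 4.

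> **Algorithm 1** Interior direct search
>
> Let $t$ be the power of two in $(\epsilon/2,\epsilon]$. Set $h=0$ and $x=z=t\cdot\arg\max_{u\in\mathcal P}\prod_iu_i$.
>
> While $t<1$, run a stage:
>
> 1. Set $T=t$, $\xi=z$, $\theta=0$, $\beta=0$. Advance$(\epsilon\kappa T)$.
> 2. While $t<2T$, run an iteration:
>    - Commit$(\max\{h/K',\,h-\kappa T\})$. Draw $\tau$ uniformly from $[\epsilon V,2\epsilon V]$.
>    - If $F(x)\ge0.7V-\tau$, or the total iteration count exceeds $N$, return $z+(1-t+h)v$.
>    - Set $\Delta=V-F(x)-\langle g(x),v\rangle$.
>    - If $\Delta\le\tau+\beta$, Advance$(\min\{h/K,\,2T-t\})$ and set $\beta=0$.
>    - Otherwise **poll**. Draw $\lambda$ independent copies of $\omega$, and keep the one maximizing $Z=\langle g(x),\Sigma^{1/2}\omega\rangle$. Add $\ell\Sigma^{-1/2}\omega$ to $\theta$, add $h(v_{\rm new}-v_{\rm old})$ to $x$, and set $\beta=K\ell Z/8$.
> 3. Commit$(h)$.
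>
> Return $z$.

Since $\xi\le z$, the invariant $z+hv\le x\le z+hv+z^2/2$ holds throughout. By (3), the output $u$ satisfies
$$u\in\mathcal P,\qquad f(u)\ge F(x).\tag{4}$$

**Theorem 3.2 (Iteration complexity and approximation).** *Let $\varphi_{\max}\le V\le\mathrm{OPT}$ and $1/(n\lambda^6)\le\epsilon\le1/100$. Take $\kappa=\epsilon^{1/4}$, or take $\kappa=1$ if $\varphi$ is Poisson-concave. With probability at least $0.9$, Algorithm 1 returns within $N$ iterations a point $u\in\mathcal P$ with*
$$f(u)\ge\alpha V,\qquad\alpha:=1-\frac1e+\frac{c}{n\lambda^5}-C\epsilon.$$

The proof rests on an alternative. The deficit $\Delta$ measures how far $v$ falls short of the rate of continuous greedy. If the polled derivatives are large compared with $\Delta$, one poll gains enough to pay for an advance. If they are small, (2) forces the poll to move $\nu_\theta$ substantially toward $y$.

What remains is the loss to curvature. Write $\gamma V$ for the total gain from commits. Up to logarithms, we bound the loss by $\kappa^2\sqrt\gamma\,V$, which is at most $(\gamma+\kappa^4)V/2$. This is the source of the exponent $1/4$. When $F$ is concave, the loss from polling is a small multiple of $\gamma V$ even for $\kappa=1$. Appendix C gives the full proof.

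## 4 CONSTRUCTIONS AND VALUE-ORACLE COMPLEXITY

**Value differences.** Each directional derivative is replaced by one forward difference, so an iteration costs $O(\lambda)$ values.

**Unknown target.** By (1), a suitable $V$ is found by bisection over polynomially many candidates.

**Theorem 4.1 (Worst-case value-oracle complexity).** *For every monotone submodular $\varphi$ and every nonempty compact convex $\mathcal P\subseteq[0,1]^n$, IDS finds a point $u\in\mathcal P$ with the following guarantees, each with probability at least $1-1/(4n)$.*

1. *For any $\epsilon\in(0,1)$, it attains $f(u)\ge(1-1/e-\epsilon)\mathrm{OPT}$ with $O(n\epsilon^{-1/4}\log^{16}(2n))$ values.*
2. *It attains $f(u)\ge(1-1/e)\mathrm{OPT}$ with $\widetilde O(n^{5/4})$ values.*
3. *If $\varphi$ is Poisson-concave, it attains $f(u)\ge(1-1/e)\mathrm{OPT}$ with $O(n\log^{16}(2n))$ values.*

*The guarantees persist if each value has an additive error of at most $\mathrm{OPT}/(n\lambda)^C$.*

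**Corollary 4.2 (Quadratic objectives).** *With exact values, parts 1 and 2 hold, up to logarithmic factors, for every monotone DR-submodular quadratic on $[0,1]^n$ that vanishes at $0$.*

**Proposition 4.3 (Lower bound).** *A $1/2$-approximation with probability $2/3$ requires $\Omega(n/\log n)$ exact values, even for linear $f$ on the simplex.*

Nonnegative linear functions are coverage functions, so part 3 is optimal up to logarithms.

**Comparison with gradient estimation.** Li et al. (2020) study algorithms with $R<n^c$ rounds of polynomially many queries to $\varphi$. Under a cardinality constraint, such algorithms cannot beat the factor $1-1/e-\Omega(\min\{1/R,\log^2n/R^3\})$. One round estimates $f$ and $\nabla f$ to any inverse-polynomial accuracy, and rounding needs no queries. Hence, for $\epsilon=n^{-c'}$ with $c'$ small, a method that uses successive gradient estimates needs $\Omega(\epsilon^{-1/3})$ of them. At $n$ values per gradient, this is polynomially more than part 1. Beating that cost was known for cardinality and partition constraints. Theorem 4.1 does so for every convex constraint.

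## 5 CONCLUSION

For multilinear objectives, constraint geometry can supply every search direction on every polytope, and doing so is provably cheaper than estimating gradients.

The results are query bounds. We have not optimized the logarithms, analyzed sampling approximations to $v$ and $\Sigma$, or run experiments. The proof does not cover arbitrary DR-submodular functions, nonmonotone objectives, or stochastic values of constant variance. For general submodular functions, the complexity of the factor $1-1/e$ remains open between $\widetilde\Omega(n)$ and $\widetilde O(n^{5/4})$.

## A THE POISSON OBJECTIVE

Let $V\ge\varphi_{\max}$, fix $x>0$, and write
$$M_i=\mathbb EX_i(N_x)^2,\qquad R(d)=F(x+d)-F(x)-\langle g(x),d\rangle.$$

**Lemma A.1 (Second moments).** $M_i\le2g_i(x/L)\,g_i(x)+2^{-L}V^2$.

*Proof.* The vector $N_x$ is a sum of $L$ independent copies of $N_{x/L}$. Since $X_i$ is nonincreasing, $X_i(N_x)>2g_i(x/L)$ requires the same inequality for every copy. By Markov's inequality, this has probability at most $2^{-L}$. Split $M_i$ according to this event. □

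For an ordering of the coordinates and $s\in[0,1]$, put $d^{i,s}=(d_1,\dots,d_{i-1},sd_i,0,\dots,0)$.

**Lemma A.2 (Remainder of a random step).** *Let $d$ be random with $x+d\ge0$. Suppose that, for all $i$ and $s$, the vector $b=d^{i,s}/\sqrt x$ satisfies $|b|\le1$ and $\|\langle w,b\rangle\|_4\le q_i$ for every unit vector $w$. Then*
$$\mathbb E|R(d)|\le\sum_i\|d_i\|_2\,q_i\sqrt{2M_i}.$$

*Proof.* Changing one coordinate at a time gives
$$R(d)=\sum_id_i\int_0^1\big[g_i(x+d^{i,s})-g_i(x)\big]\,ds.$$
Fix $i$ and $s$, and call the bracket $J(b)$. By Cauchy–Schwarz, it suffices to prove $\mathbb EJ^2\le2M_iq_i^2$.

The likelihood ratio of $N_{x+d^{i,s}}$ to $N_x$ at $k\in\mathbb N^n$ is
$$\mathcal L_b(k)=\prod_je^{-d^{i,s}_j}\big(1+d^{i,s}_j/x_j\big)^{k_j}.$$
Thus $J(b)=\mathbb E_N[X_i(\mathcal L_b-1)]$. The Poisson generating function gives
$$\mathbb E_N[(\mathcal L_b-1)(\mathcal L_{b'}-1)]=e^{\langle b,b'\rangle}-1.$$
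Let $b'$ be an independent copy of $b$, and put $U=\langle b,b'\rangle$. Cauchy–Schwarz in $N_x$ yields
$$(\mathbb EJ^2)^2=\Big(\mathbb E_N\big[X_i\,\mathbb E_b[J(b)(\mathcal L_b-1)]\big]\Big)^2\le M_i\,\mathbb E\big[J(b)J(b')(e^U-1)\big].$$
Since $|U|\le1$, we have $|e^U-1-U|\le U^2$. The linear term contributes $|\mathbb E[J(b)b]|^2\le q_i^2\,\mathbb EJ^2$. The rest contributes at most $\mathbb EJ^2\,(\mathbb EU^4)^{1/2}\le q_i^2\,\mathbb EJ^2$. □

## B THE POLLING GEOMETRY

### B.1 Results used in the proof

Let $Y$ be isotropic and log-concave in $\mathbb R^r$.

- **Poincaré inequality** (Klartag, 2023). For locally Lipschitz $\phi$, $\operatorname{Var}\phi(Y)\le C\log(2r)\,\mathbb E|\nabla\phi(Y)|^2$.
- **Tails** (Lovász & Vempala, 2007). For unit $w$, $\mathbb P(\langle w,Y\rangle\ge s)\le e^{1-s}$. In particular, $\mathbb E|Y|^4\le Cr^2$.
- **Self-concordance** (Bubeck & Eldan, 2019). The function $\mathcal K(b)=\log\mathbb Ee^{\langle b,Y\rangle}$ satisfies $\|\nabla^2\mathcal K(b)-I\|_{\rm op}\le C|b|$ for $|b|\le c$.

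We also use the Maurey–Pisier inequality (Pisier, 1986). If $d(G)$ is a Lipschitz map with Jacobian $Dd$, $\Psi$ is convex, and $G'$ is an independent copy of $G$, then
$$\mathbb E\Psi(d-\mathbb Ed)\le\mathbb E\Psi\big(\tfrac\pi2Dd(G)G'\big).$$

Finally, a density $e^{-U}$ with $U$ strictly convex on a convex set has covariance at most $\mathbb E(\nabla^2U)^{-1}$ (Brascamp & Lieb, 1976). Since $\nabla^2\psi(u)=\operatorname{Diag}(a_i/u_i)$,
$$\Sigma\preceq\operatorname{Diag}(v_i/a_i).\tag{5}$$

### B.2 One poll

Let $A(\theta)=\log\mathbb E_{\nu_0}e^{\langle\theta,u\rangle}$ and $\rho=\ell\sqrt r\le\lambda^{-9}$. For a single draw $\omega=\omega(G)$, put
$$\theta^+=\theta+\ell\Sigma^{-1/2}\omega,\qquad m(G)=\Sigma^{-1/2}\big(v(\theta^+)-v(\theta)\big).$$

**Lemma B.3 (Random tilts are nearly linear).** *The map $m-\ell\omega$ is $C\rho\ell$-Lipschitz in $G$ and vanishes at $0$. Moreover,*
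$$|\mathbb Em|\le C\rho\ell\sqrt\lambda,\qquad A(\theta^+)-A(\theta)-\langle v,\theta^+-\theta\rangle\le\ell^2r.$$
*Consequently, $|m|\le2\rho$ and $\|\langle w,m\rangle\|_4\le C\ell$ for unit $w$.*

*Proof.* Let $Y$ be the whitened version of $\nu_\theta$, and let $b=\ell\omega$. Then $m=\nabla\mathcal K(b)$, and the left side of the last displayed inequality is $\mathcal K(b)$. Self-concordance gives that inequality and the Lipschitz bound.

To bound the mean, put $\phi(u)=\mathbb E_be^{\langle b,u\rangle}$. If $b$ is uniform on a sphere of radius $s$, the divergence theorem shows that $\mathbb E[be^{\langle b,u\rangle}]$ equals $(s^2/r)u$ times the average of $e^{\langle b,u\rangle}$ over the ball. By convexity, that average is at most the average over the sphere. Our $b$ is a mixture of such spheres with $s\le\rho$. Hence $|\nabla\phi(u)|\le\ell^2|u|\phi(u)$.

Also $\mathbb E\phi(Y)^4\le\mathbb E_be^{\mathcal K(4b)}\le C$. The Poincaré inequality and Cauchy–Schwarz therefore give $\operatorname{Var}\phi(Y)\le C\lambda\ell^4r$. By isotropy,
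$$\big|\mathbb E_b[e^{\mathcal K(b)}m]\big|=\big|\mathbb E[Y\phi(Y)]\big|\le C\rho\ell\sqrt\lambda.$$
We have $|e^{\mathcal K(b)}-1|\le C\rho^2$. Since $m$ is $2\ell$-Lipschitz, we also have $\|\langle w,m\rangle\|_2\le2\ell+|\mathbb Em|$. Hence
$$|\mathbb Em|\le C\rho\ell\sqrt\lambda+C\rho^2(\ell+|\mathbb Em|),$$
which proves the bound on the mean. The $L^4$ bound follows from Gaussian concentration. □

Write $\widehat g=\Sigma^{1/2}g(x)$. Call a poll *regular* if
$$Z\ge|\widehat g|/2\qquad\text{and}\qquad\langle g(x),v_{\rm new}-v_{\rm old}\rangle\ge\ell Z/2.\tag{6}$$
One draw has $\omega_1\ge1/2$ with probability at least $0.07$: it suffices that $G_1\ge1$ and that the other coordinates have squared norm at most $2r$. By Lemma B.3 and Gaussian concentration, one draw has $|\langle\widehat g,m-\ell\omega\rangle|>\ell|\widehat g|/4$ with probability at most $2e^{-c/\rho^2}$. A union bound shows that all polls in a run are regular with probability at least $0.99$.

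### B.3 Distance to the optimum

Suppose $y\in\mathcal Q$, and let $\zeta=\epsilon/2$. Let $\mu$ be the law of $(1-\zeta)y+\zeta Y_0$, where $Y_0\sim\nu_0$, and let $\bar y$ be its mean. Define
$$\mathcal D(\theta)=\mathrm{KL}(\mu\|\nu_\theta)=\mathcal D(0)+A(\theta)-\langle\theta,\bar y\rangle\ge0.$$

**Lemma B.4.** *The following hold.*

1. $\mathcal D(0)\le n\lambda$.
2. $\sum_iy_i/v_i\le6(\mathcal D+n\lambda)$.
3. *At a poll, $\Delta\le2(1+\mathcal D)|\widehat g|$, and the conditional expected change of $\mathcal D$ is at most $\ell^2r-c\ell\Delta/|\widehat g|$.*

*Proof.* On $\mathcal Q$, the oscillation of $\psi$ is at most $O_\psi=n\log n+n$. For $u\in\mathcal Q$ and $\zeta'\in\{\zeta,\zeta/2\}$, a change of variables gives
$$\mathrm{KL}\big((1-\zeta')u+\zeta'Y_0\,\big\|\,\nu_0\big)\le(r+n)\log(1/\zeta')+O_\psi\le n\lambda.\tag{7}$$
This proves part 1.

The point $(v+\bar y)/2$ is the mean of a law in (7) with $\zeta'=\zeta/2$. The divergence of that law from $\nu_\theta$ is nonnegative, so $A(\theta)\ge\langle\theta,v+\bar y\rangle/2-n\lambda$. Thus
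$$\langle\theta,v-\bar y\rangle\le2(\mathcal D+n\lambda).$$
Let $U$ be the log-density of $\nu_\theta$, and let $Y\sim\nu_\theta$. The set $(1-s)\mathcal Q+s\bar y$ has measure at most one. A change of variables and Jensen's inequality give
$$\mathbb E\big[U((1-s)Y+s\bar y)-U(Y)\big]\le-r\log(1-s).$$
Divide by $s$ and let $s\downarrow0$. Convexity of $\psi$ and Fatou's lemma yield
$$\sum_i\bar y_i\,\mathbb E[1/Y_i]\le n+r+O_\psi+\langle\theta,v-\bar y\rangle.$$
Since $\mathbb E[1/Y_i]\ge1/v_i$ and $y\le2\bar y$, part 2 follows.

For part 3, we consider polls preceded only by regular polls, which is all that is used below. Then $\beta\ge0$ and $\Delta>\epsilon V$. By (2) and $g\ge0$, every $u$ in the support of $\mu$ satisfies
$$\langle g,u-v\rangle\ge\Delta-\zeta V\ge\Delta/2.$$
This halfspace therefore has $\nu_\theta$-measure at least $e^{-\mathcal D}$, and the tail bound gives the first claim. By rotational symmetry, the selected $\omega$ has mean $c'\widehat g/|\widehat g|$ with $c'\ge c$. Hence
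$$\mathbb E\langle\theta^+-\theta,\bar y-v\rangle\ge c\ell\Delta/(2|\widehat g|),$$
and Lemma B.3 completes the proof. □

## C PROOF OF THE ITERATION-COMPLEXITY THEOREM

Section C.1 bounds the number of iterations. Section C.2 bounds the curvature loss of one iteration. Section C.3 charges that loss to the commits.

### C.1 The number of iterations

We halt the analysis at the first irregular poll, or as soon as $\mathcal D>n\lambda^2$.

**The optimum stays in $\mathcal Q$.** The maximizer $u^\circ$ of $\prod_iu_i$ satisfies $\sum_iy_i/u_i^\circ\le n$ by first-order optimality. So $y\in\mathcal Q$ in the first stage.

Consider a stage with $y\in\mathcal Q$. By Lemma B.4, $\mathcal D+\ell^2r(N-j)$ is a nonnegative supermartingale in the iteration count $j\le N$. It starts at no more than $n\lambda+n$. Hence $\mathcal D$ exceeds $n\lambda^2$ with probability at most $2/\lambda$.

Otherwise, every $v$ in the stage has $\sum_iy_i/v_i\le nL/2$. The stage adds to $z$ a convex combination of these vectors, multiplied by $T$. By convexity of $s\mapsto1/s$, it ends with $\sum_iy_i/z_i\le nL/(2T)$. This says that $y\in\mathcal Q$ in the next stage. There are at most $\lambda/1000$ stages, so the total failure probability is below $0.01$.

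**Counting within a stage.** Call a poll *strong* if $K\ell|\widehat g|\ge32\Delta$, and *weak* otherwise. Let $I$, $I_a$, and $I_w$ count the iterations, advancing iterations, and weak polls of the stage.

A regular strong poll sets $\beta\ge2\Delta$. If the next iteration also polls, its deficit has therefore doubled. Deficits at polls lie in $[\epsilon V,V]$, so there are fewer than $\lambda$ consecutive strong polls. Thus
$$I\le\lambda(I_a+I_w+1).\tag{8}$$

At a weak poll, $\Delta/|\widehat g|>K\ell/32$. Lemma B.4 and optional stopping give
$$\mathbb EI_w\le C\,\frac{n\lambda+\ell^2r\,\mathbb EI}{\ell^2K}.\tag{9}$$

Each advancing iteration but the last multiplies $h$ by $1+1/K$. The commit in an iteration either multiplies $h$ by $1-1/K'$, or resets it to $\kappa T$ from at most $(1+1/K)\kappa T$. A reset follows an advance of length at least $\kappa T/(2K)$, so there are at most $2K/\kappa$ resets. Now $h$ starts at $\epsilon\kappa T$ and stays below $2\kappa T$. Taking logarithms gives
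$$I_a\le1+2K/\kappa+K\lambda+4I/\lambda^2.\tag{10}$$

Combining (8)–(10) yields $\mathbb EI\le Cn\lambda^{11}/\kappa$. Sum over the stages and apply Markov's inequality. The budget $N$ is exceeded with probability at most $C/\lambda\le0.01$.

### C.2 The curvature loss

Consider an iteration after its commit. Define
$$p=hv,\qquad S=\sum_ig_i(x)\,\xi_ip_i,\qquad W=\langle g(x/L),p\rangle.$$
At this point $h\le\kappa T$ and $v\in\mathcal Q$. Hence
$$x\ge\xi+p,\qquad\xi,p\le\mathbf 1,\qquad\sum_jp_j/\xi_j\le\kappa Ln.\tag{11}$$
Let $R$ be the remainder of the advance or poll that follows.

**Lemma C.1.** *Conditionally on the current state, $\mathbb E|R|\le\chi\sqrt{SW}+e^{-\lambda}V$, where*
$$\chi=Cn^{-3/2}\lambda^{-33/2}\ \text{ for an advance},\qquad\chi=C\kappa^2n^{-1}\lambda^{-14}\ \text{ for a poll}.$$
*If $F$ is concave, a poll also satisfies $\mathbb E|R|\le CS/(n\lambda^{14})+e^{-\lambda}V$.*

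*Proof.* Put $B=\sum_ip_i\sqrt{\xi_iM_i}$. Lemma A.1 and Cauchy–Schwarz give
$$B\le\sqrt{2SW}+n2^{-L/2}V.$$

*Advance.* Here $0\le d\le p/K$. Order the coordinates by increasing $\xi_i$. By (11),
$$\big|d^{i,s}/\sqrt x\big|^2\le K^{-2}\sum_{j\le i}p_j\le\xi_iLn/K^2\le1.$$
Lemma A.2 gives $|R|\le\sqrt{2Ln}\,B/K^2$, which is the claim.

*Poll.* The selected remainder is at most the sum of the $\lambda$ absolute remainders. We therefore treat one draw $d=h\Sigma^{1/2}m(G)$ and multiply by $\lambda$. Put
$$s_i^2=h^2\ell^2v_i/a_i\le\ell^2\kappa L\,p_i\xi_i.$$
By (5), $h^2\ell^2\Sigma\preceq\operatorname{Diag}(s_i^2)$. Lemma B.3 then gives
$$\sum_jd_j^2/s_j^2\le4r,\qquad\|\langle w,d\rangle\|_4\le C\Big(\sum_jw_j^2s_j^2\Big)^{1/2}\quad\text{for all }w.$$
Order the coordinates by increasing $s_i^2/x_i$. This ratio is at most $\ell^2L\le1/(4n)$. So Lemma A.2 applies with $q_i=Cs_i/\sqrt{x_i}$, and
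$$\mathbb E|R(d)|\le C\sum_is_i^2\sqrt{M_i/x_i}\le C\ell^2\kappa LB.$$
Multiplying by $\lambda$ proves the claim.

*Poll with $F$ concave.* The function $-R$ is convex and nonnegative on $\{d\ge-x\}$, and its partial derivatives are at most $V$ in absolute value. Extend it to $\mathbb R^n$ by
$$\Psi(d)=\inf_{d'\ge-x}\Big\{-R(d')+V\sum_i|d_i-d_i'|\Big\}.$$
The extension is convex and nonnegative, is $V$-Lipschitz for the $\ell_1$ norm, and vanishes at $0$.

Let $\Gamma$ have independent centered Gaussian coordinates with standard deviations $2\pi s_i$, and put $\bar d=\mathbb Ed$. Lemma B.3 gives
$$Dd\,Dd^\top\preceq4\operatorname{Diag}(s_i^2),\qquad\bar d\,\bar d^\top\preceq\operatorname{Diag}(s_i^2).$$
The expectation of a convex function of a centered Gaussian increases with the covariance. The Maurey–Pisier inequality thus gives $\mathbb E\Psi(2(d-\bar d))\le\mathbb E\Psi(\Gamma)$. Since $\Psi$ is nondecreasing along rays from $0$,
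$$\Psi(2\bar d)\le\frac{\mathbb E\Psi(2G_1\bar d)}{\mathbb P(G_1\ge1)}\le7\,\mathbb E\Psi(\Gamma).$$
By convexity, $\mathbb E|R(d)|\le4\,\mathbb E\Psi(\Gamma)$.

Let $\Gamma_i'=\Gamma_i\mathbf 1\{|\Gamma_i|\le x_i\}$. Since $s_i/x_i\le\ell\sqrt L\le\lambda^{-7}$, replacing $\Gamma$ by $\Gamma'$ changes $\mathbb E\Psi$ by at most $ne^{-\lambda^2}V$. The function $F$ is affine in each $e^{-x_i}$, and $\Gamma'$ has independent centered coordinates. Therefore
$$\mathbb E\Psi(\Gamma')=F(x)-F(x-\sigma),\qquad\sigma_i=\log\mathbb Ee^{-\Gamma_i'}\in\big[0,\min\{x_i,Cs_i^2\}\big].$$
Here $\sum_i\sigma_i\le1$, so $N_\sigma=0$ with probability at least $1/e$. It follows that $g(x-\sigma)\le e\,g(x)$. Hence
$$F(x)-F(x-\sigma)\le\langle g(x-\sigma),\sigma\rangle\le C\ell^2LS.$$
Multiplying by $\lambda$ finishes the proof. □

### C.3 Completion of the proof

Assume that none of the failures in Sections B.2 and C.1 occurs. An early return then has $F(x)\ge0.68V\ge\alpha V$. It remains to treat a run that reaches $t=1$.

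We track $\Phi=e^t(F(x)-V)$. Initially $\Phi\ge-(1+2\epsilon)V$. The opening advances of the stages cost at most $e\epsilon V$ in total, and the closing commits do not decrease $\Phi$. Inside an iteration, the changes are as follows.

- The commit adds at least $S/K'$, because $g$ is nonincreasing.
- By (6), a poll adds at least $e^th\ell Z/2-e|R|=4e^th\beta/K-e|R|$.
- An advance of length $s$ produces $e^{t+s}[(1-s)(F-V)-s\Delta+R]$. Since $F\le V$ and $e^s(1-s)\le1$, it adds at least $-es\tau-2e^ts\beta-e|R|$.

An advance with $\beta>0$ directly follows a poll at the same time $t$, and that poll had $h\ge Ks$. The gain of the poll covers the charge $2e^ts\beta$ twice. Summing, we obtain
$$\Phi_{\rm end}\ge-(1+C\epsilon)V+\sum\frac S{K'}+\sum_{\rm advances}2s\beta-e\sum|R|.\tag{12}$$

**The terms $W$ telescope.** The vector $\bar x=x-hv$ never decreases. The commit of an iteration raises it from $\bar x^-$ by at least $p/K'$. Hence
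$$W\le K'\langle g(\bar x/L),\bar x-\bar x^-\rangle\le K'L\big[F(\bar x/L)-F(\bar x^-/L)\big].$$
Since $F(\bar x/L)\le F(x)\le V$ at these iterations,
$$\sum W\le K'LV.\tag{13}$$

**The remainders.** Let $\mathcal A$ be the sum of the conditional bounds from Lemma C.1, using the concave bound for polls when $\kappa=1$. It is at most $(n\lambda)^CV$. For a fixed $b>0$, stop just before the partial sum of these bounds exceeds $b$. Markov's inequality gives
$$\mathbb P\Big(\mathcal A\le b,\ \sum|R|>\lambda b\Big)\le1/\lambda.$$
Take a union bound over $b=2^k\epsilon V/\lambda$, for $k=0,1,\dots$, up to the bound on $\mathcal A$. With probability at least $0.99$,
$$\sum|R|\le2\lambda\mathcal A+\epsilon V.$$

The arithmetic–geometric mean inequality gives
$$2e\lambda\chi\sqrt{SW}\le\frac S{2K'}+C\lambda^2K'\chi^2W.$$
By (13), the second terms sum to at most $Cn^2\lambda^{27}\chi^2V$ for each type of iteration. For advances, this is $CV/(n\lambda^6)\le C\epsilon V$. For polls with $\kappa=\epsilon^{1/4}$, it is $C\kappa^4V/\lambda\le C\epsilon V$. For polls in the concave case, we use $2e\lambda\cdot CS/(n\lambda^{14})\le S/(2K')$ directly. The terms $e^{-\lambda}V$ contribute at most $\epsilon V$ in total. In both cases, (12) becomes
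$$\Phi_{\rm end}\ge-(1+C\epsilon)V+\sum_{\rm advances}\Big(\frac S{2K'}+2s\beta\Big).\tag{14}$$

**The surplus.** Consider an advancing iteration of the last stage, where $T=1/2$.

If $\langle g,v\rangle<V/10$, then $\Delta\ge V/5$, and so $\beta\ge V/10$.

Otherwise, use $g_i\le V$, $\sum_iv_i/\xi_i\le2nL$, and $h\ge Ks$. Cauchy–Schwarz gives
$$S\ge\frac{h\langle g,v\rangle^2}{\sum_ig_iv_i/\xi_i}\ge\frac{KsV}{200nL}.$$

In either case, the summand in (14) is at least $csV/(n\lambda^5)$. These advances have total length at least $1/4$. Since $\Phi_{\rm end}=e(F(x)-V)$, we obtain $F(x)\ge\alpha V$, and (4) gives $f(u)\ge\alpha V$. The failure probabilities sum to less than $0.1$. This proves Theorem 3.2. □

## D PROOF OF THE VALUE-ORACLE COMPLEXITY BOUNDS

### D.1 Proof of Theorem 4.1

**Value differences.** We have $|\partial_i\partial_jF|\le V$ on $\mathbb R_+^n$. By (5) and $a_iv_i\le n$,
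$$|(\Sigma^{1/2}\omega)_i|\le n/a_i=nL\xi_i/T.$$
So sufficiently short probes of inverse-polynomial length stay in $\mathbb R_+^n$. Forward differences give every required derivative to within $\iota V$, for any prescribed $\iota=(n\lambda)^{-C}$. This remains true with a sufficiently small inverse-polynomial error in the values.

Couple this implementation with Algorithm 1 by using the same random draws. Their states, apart from the numerical value of $\beta$, agree until a discrete decision differs.

- The two threshold tests involve the uniform variable $\tau$. They differ with probability at most $C(1+K\ell)\iota/\epsilon$ per iteration.
- At a poll, Lemma B.4 gives $|\widehat g|\ge\epsilon V/(4n\lambda^2)$. The probability that two draws are distinct and have derivatives within $s|\widehat g|$ of each other is $O(\sqrt s)$.

For small enough $\iota$, the runs therefore agree with probability at least $0.99$, outside the failures already counted. Each run uses $O(\lambda N)$ values.

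**Unknown target.** Compute $\varphi_{\max}$ with $n$ values. Consider the targets $V_k=(1+\epsilon)^k\varphi_{\max}$ in the range (1). Accept $V_k$ if one of $\lambda$ independent runs returns a point of observed value at least $(\alpha-\epsilon)V_k$. A target $V_k\le\mathrm{OPT}$ is rejected with probability at most $2^{-\lambda}$.

Bisection uses at most $\lambda$ tests. It finds an accepted target whose successor is rejected or out of range. With probability at least $1-1/(4n)$, that successor exceeds $\mathrm{OPT}$. The point found then satisfies
$$f(u)\ge\Big(1-\frac1e+\frac c{n\lambda^5}-C\epsilon\Big)\mathrm{OPT},\tag{15}$$
and the total cost is $O(n\lambda^{16}/\kappa)$ values. With inexact values, start the grid at a lower estimate of $\varphi_{\max}$. This changes only constants, because $\varphi_{\max}\le V$ was needed only in the form $\varphi_{\max}=O(V)$.

Taking $\epsilon=1/(n\lambda^6)$ makes the factor in (15) exceed $1-1/e$. This proves parts 2 and 3. Part 1 follows by rescaling $\epsilon$, and by using part 2 when the rescaled accuracy is below $1/(n\lambda^6)$. □

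### D.2 Proof of Corollary 4.2

Let $q$ be the quadratic, with Hessian $H$. Normalize $m_i=1$ and replace $\mathcal P$ by its down-closure. By monotonicity, any output can be raised back into $\mathcal P$ without loss.

Create elements $(i,b)$ for $1\le b\le\lambda$, and set
$$\varphi(\mathcal S)=q\Big(\sum_{(i,b)\in\mathcal S}2^{-b}e_i\Big).$$
This function is monotone and submodular. With $u_i(w)=\sum_b2^{-b}w_{ib}$, its multilinear extension is
$$q(u(w))+\frac12\sum_{i,b}H_{ii}4^{-b}w_{ib}(1-w_{ib})\le q(u(w)).$$
After $2n$ queries determine the diagonal of $H$, each value of this extension costs one value of $q$. Apply (15) on the convex set $\{w\in[0,1]^{n\lambda}:u(w)\in\mathcal P\}$.

Since $\partial_iq(0)\le2q(e_i)\le2\,\mathrm{OPT}$, rounding the optimum down to $\lambda$ bits loses at most $2n2^{-\lambda}\mathrm{OPT}$. The surplus in (15) absorbs this loss. □

### D.3 Proof of Proposition 4.3

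We use the standard argument from adaptive sensing (Arias-Castro et al., 2013). Let $f(u)=\langle w,u\rangle$, where
$$w=\mathbf 1+\sigma G+20e_J,$$
$G$ is standard Gaussian in $\mathbb R^n$, $J$ is uniform on $[n]$, and $\sigma^{-2}=16\log n$. With probability $1-o(1)$, every $|\sigma G_i|$ is at most $1$. On that event $w\ge0$, and a $1/2$-approximation on the simplex has $u_J\ge0.4$.

Suppose an algorithm makes $k$ queries. Since $f$ is linear, we may take the query vectors to be orthonormal. Let $\mathbb P_0$ be the law of the transcript without the spike, and $\mathbb P_j$ its law when $J=j$. The chain rule gives
$$\frac1n\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{200k}{\sigma^2n}.$$
Under $\mathbb P_0$, the event $u_J\ge0.4$ has probability at most $3/n$. By Pinsker's inequality, success probability $2/3$ requires $k=\Omega(\sigma^2n)=\Omega(n/\log n)$. □
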